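\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\title{\scshape The mean-field complexity of the non-critical attractive edge-triangle model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the edge-triangle model on $n$ vertices with a positive triangle parameter, away from the critical point; the coexistence curve is included. We ask how many random graphs with independent edges must be mixed in order to reproduce the model in total variation. For every fixed accuracy in $(0,1)$, we prove that the answer is $\exp(n^{23/14+o(1)})$. The components of the mixture we construct are not homogeneous. Each has about $n^{13/14}$ special vertices, which cancel an excess of four-cycles and cannot be detected from the graph. The construction rests on a Hubbard--Stratonovich transformation for cubic matrix interactions and on a cumulant expansion for weakly tilted random graphs.
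\end{abstract}

\tableofcontents

\section{Introduction}
Exponential random graphs model networks by Gibbs measures whose Hamiltonians count small subgraphs. The basic example with clustering is the edge-triangle model. When triangles are favoured, its free energy is given by a scalar variational problem, and a typical graph is close in cut distance to an Erd\H os--R\'enyi graph \cite{CD}. The phase diagram is known \cite{RY}, and there are central limit theorems for subgraph counts \cite{BCM,FLSZ}.

These facts suggest that a \emph{mean-field} model should describe the graph. Magnanini and Passuello \cite{MP}, following \cite{BCM}, replace the triangle count by a function of the edge count. They analyse the resulting model in detail and leave open its comparison with the original one. We now know that one order parameter is too few. The two models have different fluctuations at the critical point \cite{LSSX}, and an optimal coupling with an Erd\H os--R\'enyi graph changes order $n^{3/2}$ edges \cite{Wi}. This raises a quantitative question: how large must a mean-field description be, if it is to reproduce every statistic of the model?

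We take a mean-field description to be a \emph{mixture of product measures}, so that edges are independent given the value of a latent order parameter. The closest earlier work is that of Eldan \cite{El}, Eldan and Gross \cite{EG}, and Austin \cite{Au}. Their results show that an exponential random graph can be coupled with such a mixture, of latent entropy $o(n^2)$, so that $o(n^2)$ edges differ. This accuracy does not control subgraph counts on the scale of their fluctuations. Total variation does, and the problem then becomes a version of Wyner's common information problem \cite{Wy}. We are not aware of earlier matching bounds for it in a model with triangles.

Our result is that $\exp(n^{23/14+o(1)})$ components are necessary and sufficient, whenever the triangle parameter is positive and the parameters are not critical. The exponent comes from an unexpected mechanism. The model treats all vertices alike, but it is cheaper to build it from components that contain a hidden set of \emph{hubs}. By this we mean vertices whose edge probabilities vary much more than those of the others.

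We borrow several ideas. Signed cycle counts are used as tests in \cite{BDER}. The second moment method over a hidden subset is standard in submatrix detection \cite{BI}, and sampling the components of a mixture goes back to \cite{Wy,HV}. Our cubic linearization is built from P\'olya ensembles \cite{KR,FKK}, whose weights are totally positive in the sense of Schoenberg and Karlin \cite{Ka}.

Sec.~\ref{model} introduces the model, and Sec.~\ref{results} states the results and explains the exponent. Sec.~\ref{prelim} contains the estimates used in both halves of the proof. The upper bound is proved in Sec.~\ref{upper} and the lower bound in Sec.~\ref{lower}. Sec.~\ref{open} lists open problems.

\section{Models and background}\label{model}
\subsection{The edge-triangle model}
We identify a graph on $n$ labeled vertices with its adjacency matrix $A$, and write $E_n$ and $T_n$ for its numbers of edges and triangles. The model is
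\[
\Pn(A)\propto e^{\cH(A)},\qquad \cH=\frac\alpha nT_n+hE_n .
\]
\emph{Throughout, $\alpha>0$ and $h\in\mathbb R$ are fixed, and $(\alpha,h)$ is not the critical point $(\frac{27}8,\ln2-\frac32)$.}

\paragraph{Phase diagram.} Let $g(p)=\frac\alpha6p^3+\frac h2p-\frac12\big(p\ln p+(1-p)\ln(1-p)\big)$. By \cite[Prop.~3.2]{RY}, $g$ has one or two global maximizers on $[0,1]$. Each maximizer $u$ lies in $(0,1)$ and satisfies $\ln\frac u{1-u}=h+\alpha u^2$. It also satisfies $g''(u)<0$, since $g'=g''=g'''=0$ happens only at the critical point. Given $u$, we set
\[
\sigma^2=u(1-u),\qquad J=\one\one^T-I,\qquad X=A-uJ,\qquad \cH_3=\frac{\alpha}{6n}\tr X^3 .
\]
We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm.

By \cite[Thms.~3.2 and 4.1]{CD}, for each $\delta>0$ the graph is within cut distance $\delta$ of a constant maximizer, with probability $1-O(e^{-cn^2})$. The cut norm controls $n^{-4}\tr X^4$. Hence, with such probability,
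\begin{equation}\label{CDeq}
\|X\|\le\delta n\quad\text{for some maximizer }u .
\end{equation}

\subsection{Mixtures of product measures}
Let $q$ be a symmetric matrix with zero diagonal and entries in $[0,1]$. Under $P_q$ the edges are independent, with probabilities $q_{ij}$. For a scalar $p$ we write $P_p$ for $P_{pJ}$. The \emph{mean-field complexity} at accuracy $\delta$ is
\[
\mathcal N_n(\delta)=\min\Big\{M:\ \tv\Big(\Pn,\sum_{j=1}^Mw_jP_{q_j}\Big)\le\delta\text{ for some }q_j\text{ and some probability vector }w\Big\}.
\]
Point masses are product measures, so $\mathcal N_n(\delta)\le2^{\binom n2}$.

\subsection{Notation and preliminaries}
Constants $c,C$ do not depend on $n$, and $\tO$ hides powers of $\ln n$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-K})$ for every $K$. For a set $F$ of edges, $X^F=\prod_{e\in F}X_e$. For a function $G$ of the graph, $\partial_eG$ is its increment when the edge $e$ is added, and $\partial G=(\partial_eG)_e$. We often use the identity
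\begin{equation}\label{square}
X_e^2=\sigma^2+(1-2u)X_e .
\end{equation}
Besides the inequalities of Hoeffding and McDiarmid, we use the following standard facts \cite{BLM,Ve}.
\begin{itemize}
\item[(S1)] (Efron--Stein) Under $P_q$, $\Var G\le\E\sum_e(G(A)-G(A^e))_+^2$, where $A^e$ is $A$ with $e$ flipped.
\item[(S2)] (Hanson--Wright) Let $\xi$ have independent centered entries bounded by $1$, and let $B$ have zero diagonal and $\|B\|\le c$. Then $\E e^{\xi^TB\xi}\le e^{C|B|^2}$.
\item[(S3)] (Talagrand) There is $R_0$ such that $P_q(\|A-q\|>R\sqrt n)\le e^{-cR^2n}$ for all $q$ and $R\ge R_0$. If $d$ is the Frobenius distance from $A-q$ to $\{\|\cdot\|\le R_0\sqrt n\}$, then $\E e^{cd^2}\le C$.
\end{itemize}

\section{Main results}\label{results}
\begin{theorem}\label{main}
Let $\alpha>0$ and let $(\alpha,h)$ be non-critical. For every fixed $\delta\in(0,1)$,
\[
\mathcal N_n(\delta)=\exp\big(n^{23/14+o(1)}\big).
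\]
\end{theorem}
This follows from the next two theorems, which have the same assumptions.

\begin{theorem}\label{up}
For every $\eps>0$ there are mixtures $\nu_n$ of at most $\exp(n^{23/14+\eps})$ product measures such that $\tv(\Pn,\nu_n)\to0$. Each component $P_q$ satisfies $|q-uJ|^2\le n^{23/14+\eps}$ for some maximizer $u$.
\end{theorem}

\begin{theorem}\label{low}
Let $\eps>0$. If $\nu_n$ is any mixture of at most $\exp(n^{23/14-\eps})$ product measures, then $\tv(\Pn,\nu_n)\to1$.
\end{theorem}

\paragraph{Heuristics on the exponent.} Write $q=uJ+\theta$. The logarithm of the number of components is comparable to $Q=|\theta|^2$. To reproduce the triangles we need $\tr\theta^3\asymp n^2$, so $\tr\theta^4\gtrsim n^4/Q$ by Cauchy--Schwarz. But the model has very few signed four-cycles, so $\tr\theta^4$ must come from walks that backtrack. If all rows of $\theta$ have comparable norms, these walks contribute $Q^2/n$, which forces $Q\gtrsim n^{5/3}$.

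If instead $m$ rows carry a positive fraction of $Q$, they contribute $Q^2/m$, and it suffices that $m\lesssim Q^3/n^4$. The price is a bias of order $n^4/Q$ in the four-cycles with three vertices among these hubs. The bias is undetectable when it is below $n^{1/2}m^2$. The two conditions meet at $m=n^{13/14}$ and $Q=n^{23/14}$.

\section{Proofs: preliminary estimates}\label{prelim}
\subsection{Cycle sums}
Let $k\ge3$ and let $D_1,\dots,D_k$ be diagonal. We call $\tr(D_1XD_2X\cdots D_kX)$ a \emph{word} of length $k$, and the factors $X$ its \emph{letters}. The corresponding \emph{cycle sum} is
\[
C_k(D)=\sum_{i_1,\dots,i_k\text{ distinct}}\ \prod_{a=1}^k(D_a)_{i_ai_a}X_{i_ai_{a+1}},\qquad i_{k+1}=i_1 .
\]
Color the vertices independently and uniformly with $k$ colors, and let $\Pi_a$ project on color $a$. Then
\begin{equation}\label{color}
C_k(D)=k^k\,\E_{\rm col}\tr(MX),\qquad M=\Pi_1D_1X\Pi_2D_2X\cdots X\Pi_kD_k .
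\end{equation}
Thus norm bounds for words pass to cycle sums. In particular, if $\|X\|\le R\sqrt n$ and all $\|D_a\|\le1$,
\begin{equation}\label{grad}
|\partial C_k(D)|\le C|D_1|\,n^{(k-1)/2}\le Cn^{k/2}.
\end{equation}

\begin{lemma}\label{dec}
Let the edges be independent, with $\E X=\theta$.
\begin{itemize}
\item[(a)] If $|M|\le\Lambda$ on an event $\mathcal E$ for all colorings, then $\E[e^{tC_k(D)};\mathcal E]\le\exp(Ct^2\Lambda^2+|\theta|^2)$ for all real $t$. This remains true if some letters of $M$ are replaced by fixed matrices.
\item[(b)] If $|\theta|\le K\sqrt n$ and $t$ is bounded, then $\E[e^{t\cH_3};\|X\|\le\delta n]\le e^{Cn}$ for small enough $\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
For a fixed coloring, $\tr(MX)$ is linear in the edges between colors $k$ and $1$, and $M$ does not involve them. Hoeffding's lemma gives $\E\exp(t\tr(MX)-t^2|M|^2)\le e^{|\theta|^2}$. Now (a) follows from Jensen's inequality. For (b), note that $|M|^2\le\tr X^4\le Cn^3+C\|X\|^2d^2$, with $d$ as in (S3). Apply Cauchy--Schwarz and (S3).
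\end{proof}

\subsection{Reduction to a tilted product measure}
For any $p$, expanding $\tr A^3$ in $X_p=A-pJ$ gives
\begin{equation}\label{expand}
\cH=W_p+\Big(h+\alpha p^2-\frac{\alpha p}n\Big)E_n+\text{const},\qquad W_p=\frac{\alpha}{6n}\tr X_p^3+\frac{\alpha p}{2n}|X_p\one|^2 .
\end{equation}

\begin{lemma}\label{apriori}
There is $R_1$ such that, w.o.p.\ under $\Pn$, for some maximizer $u$,
\[
\|X\|\le R_1\sqrt n,\qquad \max_i|(X\one)_i|\le\sqrt n\ln n,\qquad\max_{i\ne j}|(X^2)_{ij}|\le\sqrt n\ln n .
\]
\end{lemma}
\begin{proof}
Let $D(y\|p)$ be the Bernoulli relative entropy. The inequality $g(u)\ge g(y)$ reads $D(y\|u)\ge\frac\alpha3(y+2u)(y-u)^2$. The ratio $D(y\|p)/(y-p)^2$ is continuous. So, for $p$ near $u$, we have $D(y\|p)\ge0.65\,\alpha p(y-p)^2$ for all $y$. Equivalently,
\begin{equation}\label{subg}
\ln\E_{P_p}e^{s(A_e-p)}\le s^2/(2.6\,\alpha p)\quad\text{for all real }s .
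\end{equation}

Suppose $\|X\|\le\delta n$, and let $p$ be the edge density of $A$. Then $\cH=W_p+n^2(\frac\alpha6p^3+\frac h2p)+O(n)$. By Jensen's inequality the partition function is at least $e^{n^2g(u)-Cn}$. Hence
\[
\Pn(A)\le\exp\big(Cn-cn^2(p-u)^2+W_p(A)\big)P_p(A).
\]
Here $X_p\one\perp\one$. Linearize $|X_p\one|^2$ with a standard Gaussian vector $z$ in $\one^\perp$. Since $\sum_{i<j}(z_i+z_j)^2\le n|z|^2$, \eqref{subg} gives
\[
\E_{P_p}\Big[e^{\frac54\cdot\frac{\alpha p}{2n}|X_p\one|^2};\ X_p\one\perp\one\Big]\le\E\,e^{1.25|z|^2/2.6}\le e^{Cn}.
\]
By H\"older's inequality and Lem.~\ref{dec}(b), $e^{9W_p/8}$ has $P_p$-expectation at most $e^{Cn}$ on the graphs under consideration, if $\delta$ is small. So for every event $B$,
\[
\Pn(B,\ \|X\|\le\delta n)\le\sum_pe^{Cn-cn^2(p-u)^2}P_p(B)^{1/9},
\]
where $p$ runs over the possible edge densities. The first claim follows from \eqref{CDeq} and (S3).

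Next fix a vertex. Condition on the matrix $X'$ obtained by deleting it, with $\|X'\|\le R_1\sqrt n$. The remaining row $\xi$ of $X$ has density, relative to $P_u$, proportional to
\[
\exp\Big(\frac\alpha{2n}\xi^TX'\xi+\frac{\alpha u}n\xi^TX'\one+\frac{\alpha u}{2n}(\one^T\xi)^2+O(1)\Big).
\]
The normalization is bounded below by Jensen's inequality. The moment of order $9/8$ is bounded by (S2), Hoeffding's lemma and \eqref{subg}. Therefore a linear form in $\xi$ with coefficients bounded by $1$ is w.o.p.\ at most $\sqrt n\ln n$. This proves the other two claims.
\end{proof}

Put $\cK=\{\|X\|\le R\sqrt n\}$, where $R\ge R_1$ is a large constant fixed in Lem.~\ref{tilt}. Call $P=P_{uJ+\theta}$ \emph{admissible} if $|\theta|\le K_1\sqrt n$ and $\max_e|\theta_e|\le K_1n^{-1/2}\ln n$.

\begin{corollary}\label{reduce}
For some $K_1$ independent of $R$, the measure $\Pn$ is within $o(1)$ in total variation of a mixture of measures $\nu^0\propto Pe^{\cH_3}1_\cK$, with $u$ a maximizer and $P$ admissible.
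\end{corollary}
\begin{proof}
Restrict $\Pn$ to the union over $u$ of the disjoint sets $\cK$. On each of them use \eqref{expand} with $p=u$, together with
\[
e^{\frac{\alpha u}{2n}|X\one|^2}=\E e^{\langle\zeta,X\one\rangle},\qquad\zeta\sim N(0,\tfrac{\alpha u}nI).
\]
Given $u$ and $\zeta$, the graph has law $\nu^0$, where $P$ has log-odds $\ln\frac u{1-u}-\frac{\alpha u}n+\zeta_i+\zeta_j$. Given the graph, $\zeta\sim N(\frac{\alpha u}nX\one,\frac{\alpha u}nI)$. By Lem.~\ref{apriori}, $P$ is admissible with probability $1-o(1)$.
\end{proof}

\subsection{Cumulant expansion}
Fix a small $\eps>0$ and let $m=\lceil n^{13/14+\eps}\rceil$. Let $\Phi=\cH_3+\Psi$. Here $\Psi$ is a combination, with boundedly many terms and bounded coefficients, of cycle sums of the following kinds, all with $\|D_a\|\le1$:
\begin{equation}\label{class}
\begin{gathered}
n^{-3/2-\eps}C_4(D),\qquad n^{-39/14}C_6(D),\\
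n^{-10/7-2\eps}C_4(D)\ \text{ with three of the $D_a$ supported on one set of $m$ vertices.}
\end{gathered}
\end{equation}
The coefficient of a $k$-cycle in $\Phi$ is then $O(\lambda_k)$, where
\[
\lambda_3=n^{-1},\quad\lambda_4=n^{-10/7},\quad\lambda_6=n^{-39/14},\qquad\text{so that }\lambda_kn^{k/2-1}\le n^{-3/7}.
\]
Let $P$ be admissible. We write $\kappa$ for joint cumulants under $P$, and $\nu_t\propto Pe^{t\Phi}1_\cK$ for $t\in[0,1]$. All the estimates below are uniform in $P$, $\Psi$ and $t$.

\begin{lemma}\label{tilt}
Let $R$ be large, and let $F$ be a set of edges of bounded size.
\begin{itemize}
\item[(a)] For every event $B$, $\nu_t(B)\le e^{Cn}P_u(B)^{1/4}$. Moreover $\nu_t(\|X\|>R\sqrt n/4)\le e^{-n}$.
\item[(b)] $|\E_{\nu_t}X^F|\le Cn^{-\delta|F|}$, where $\delta=0.32$.
\item[(c)] For every fixed $K$,
\[
\E_{\nu_t}X^F=\sum_{r=0}^K\frac{t^r}{r!}\kappa(X^F,\underbrace{\Phi,\dots,\Phi}_{r})+O(n^{-K/25}),
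\]
and the $r$-th term is $O(n^{-r/25})$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) On $\cK$, each term of \eqref{class}, with its prefactor, satisfies the hypothesis of Lem.~\ref{dec}(a) with $\Lambda=o(\sqrt n)$. For the last kind, keep in $M$ a letter joining two positions restricted to the $m$-set. That letter has Frobenius norm at most $m$, so $\Lambda\le Cn^{-10/7-2\eps}nm$.

With Lem.~\ref{dec}(b) we get $\E_P[e^{s\Phi};\cK]\le e^{Cn}$ for $|s|\le2$, where $C$ is independent of $R$ for large $n$. By Cauchy--Schwarz, also $\E_P[e^{t\Phi};\cK]\ge e^{-Cn}$, and so $\nu_t(B)\le e^{Cn}P(B)^{1/2}$. Since $\E_{P_u}(dP/dP_u)^2\le e^{Cn}$, the first claim follows. The second follows from (S3) if $R$ is large.

(b) Fix a vertex and condition on the rest of the graph. By (a) we may assume that the cutoff $\cK$ puts no restriction on the row $\xi$ of this vertex. As a function of $\xi$, $\Phi=\xi^TB\xi+\text{const}$, where $B$ has zero diagonal. By \eqref{color}, $\|B\|\le Cn^{-3/7}$, so $|B|^2\le Cn^{1/7}$. The mean of $\xi$ under $P$ has norm $O(\ln n)$. By (S2), the conditional density of $\xi$ relative to $P$ has second moment at most $\exp(Cn^{1/7})$. Hence, for any vector $v$ determined by the rest of the graph,
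\begin{equation}\label{row}
|\langle v,\xi\rangle|\le n^{0.1}|v|\quad\text{w.o.p.}
\end{equation}

Now write $\Phi=\sum_{F'\subset F}\Phi_{F'}X^{F'}$, with coefficients depending on the edges outside $F$. Let $|F'|=\ell\ge1$, and consider the contribution of the $k$-cycles to $\Phi_{F'}$. If $F'$ is itself a $k$-cycle, this is $O(\lambda_k)=O(n^{-\delta k})$. Otherwise it vanishes unless $F'$ is a union of disjoint paths. In that case it is a linear form in the row of an endpoint of one of these paths. By the coloring argument, the coefficient vector has norm at most $C\lambda_kn^{(k-\ell-1)/2}$. So \eqref{row} gives
\begin{equation}\label{local}
|\Phi_{F'}|\le Cn^{-\delta|F'|}\quad\text{w.o.p.}
\end{equation}
Condition on the edges outside $F$; w.o.p.\ the cutoff is again inactive. Expand the exponential to order $|F|$. In each term of the conditional expectation of $X^F$, an edge of $F$ either lies in one of the sets $F'$ or contributes a factor $\theta_e$. This proves (b).

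(c) For a multilinear polynomial $G=\sum_FG_FX^F$, set $\|G\|_*=\sum_F|G_F|n^{-\delta|F|}$. We reduce products by \eqref{square}. We claim that, on polynomials of bounded degree,
\begin{equation}\label{mult}
\|G\,\partial_e\Phi\|_*\le Cn^{-\delta-1/25}\|G\|_* .
\end{equation}
It suffices to take $G=X^F$. The monomials of $\partial_e\Phi$ are paths of length $k-1$ joining the ends of $e$. There are $O(n^{(k-2-\ell)_+})$ such paths sharing exactly $\ell$ edges with $F$. Each produces monomials of degree at least $|F|+k-1-2\ell$. Since $\delta<1/2$, the extreme cases are $\ell=0$ and $\ell=k-1$. They require that $\lambda_kn^{(k-2)(1-\delta)}$ and $\lambda_kn^{\delta k}$ be at most $n^{-1/25}$, which holds for $k=3,4,6$. This proves \eqref{mult}.

Choose $e\in F$ by a fixed rule, and condition on all other edges. Let $\mathsf s$ be the logistic function and let $\eta_e$ be the log-odds of $e$ under $P$. By (a),
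\[
\E_{\nu_t}X^F=\E_{\nu_t}\big[X^{F\setminus e}\big(\mathsf s(\eta_e+t\partial_e\Phi)-u\big)\big]+O(e^{-n}).
\]
Expand $\mathsf s$ to a high fixed order. By \eqref{local}, the error is an arbitrarily large negative power of $n$. The term of order zero deletes $e$ and multiplies by $\theta_e$, which does not increase $\|\cdot\|_*$. By \eqref{mult}, the term of order $j\ge1$ carries $t^j$ and multiplies $\|\cdot\|_*$ by $O(n^{-j/25})$.

Repeat this step on every nonconstant monomial whose power of $t$ is at most $K$. The process stops after boundedly many rounds. It leaves a polynomial in $t$ of degree at most $K$, and a remainder that is $O(n^{-K/25})$ by (b). For the measure proportional to $Pe^{t\Phi}$, without cutoff and with $n$ fixed, the same process computes the Taylor polynomial at $t=0$. This identifies the coefficients as the stated cumulants.
\end{proof}

The cumulant $\kappa(X^{\Gamma_1},\dots,X^{\Gamma_r})$ of $r$ cycles vanishes unless the family is \emph{linked}, meaning connected through shared edges. In that case it is $\tO(n^{-e_1/2})$, where $e_1$ is the number of edges covered exactly once.

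\begin{lemma}\label{count}
Let $r\ge2$ linked cycles, of lengths $k_1,\dots,k_r$, span $V$ vertices. Then
\[
V-\frac{e_1}2\le2+\frac{(r-5)_+}4+\sum_{i=1}^r\Big(\frac{k_i}2-1\Big).
\]
If $r=2$ and the two cycles are different, the right side can be lowered by $1$.
\end{lemma}
\begin{proof}
Let $\mu_e$ be the number of cycles containing $e$, and let $z=\sum_e(\mu_e-2)_+$. The union has $\frac12(\sum k_i+e_1-z)$ edges. View the cycles as vectors over $\mathbb F_2$, and let $r-d$ be their rank. The union is connected and has cycle rank at least $r-d$. Therefore
\[
V-\frac{e_1}2\le1+d-\frac z2+\sum_i\Big(\frac{k_i}2-1\Big).
\]
This settles the case $d=0$, and with it the last claim.

For $d\ge1$, let $\mathcal D$ consist of the cycles that occur in some linear relation. Suppose it has $s$ linked classes. Build $\mathcal D$ in $d$ steps, each adding a minimal set of cycles that creates a new relation. After each step every edge present is covered at least twice.

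Suppose a step shares edges with $j$ of the existing classes, and so merges them into one. On the edges of each such class, the sum of the new cycles is an even subgraph. If this subgraph is nonempty, it has at least three edges. If it is empty, a shared edge is covered twice more. Either way $z$ grows by at least $2$ for each class. The number of relations minus the number of classes grows by $j$. Hence $\mathcal D$ alone gives $z\ge2(d-s)$, which suffices if $s=1$.

If $s\ge2$, each class shares an edge with a cycle outside $\mathcal D$. Then $z\ge2d-s$ and $r\ge2s+1$, and the bound follows.
\end{proof}

Each intersection pattern has at most $n^V$ placements. Summing over all cycles of given lengths, we obtain
\begin{equation}\label{cum}
\sum\big|\kappa(X^{\Gamma_1},\dots,X^{\Gamma_r})\big|=\tO\Big(n^{2+(r-5)_+/4}\prod_in^{k_i/2-1}\Big).
\end{equation}
We gain a factor $1/n$ if one vertex is prescribed. We gain another if $r=2$ and $\Gamma_1\ne\Gamma_2$.

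\section{Proofs: upper bound}\label{upper}
\subsection{A cubic Hubbard--Stratonovich transformation}
The logarithm of a Laplace transform cannot be exactly a cubic polynomial. For matrices of small norm, it can be one up to a negligible error.

\begin{lemma}\label{HS}
There are constants $\beta_1,\beta_2,\beta_3,C>0$ with the following property. For every large $m$ and every $\varsigma\in\{-1,0,1\}$ there is a random real symmetric $m\times m$ matrix $Y$, with $0\preceq Y\preceq CI$, such that for all real symmetric $Z$ with $\|Z\|\le1/2$,
\[
\ln\E e^{m\tr YZ}=m\tr\big(\beta_1Z+\beta_2Z^2+\varsigma\beta_3Z^3\big)+O\big(m^2\|Z\|^{29}+\|Z\|^2\big).
\]
\end{lemma}
\begin{proof}
Let $\gamma\ge m$, and let $w(y)=\cos^\gamma y$ on $(-\frac\pi2,\frac\pi2)$. Let $V$ be a unitarily invariant Hermitian matrix with eigenvalue density proportional to $\Delta(y)\Delta(\tan y)\prod_iw(y_i)$, where $\Delta$ is the Vandermonde determinant. This is nonnegative because $\tan$ is increasing.

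For $k<m$, the ratio $(-1)^kw^{(k)}/w$ is a polynomial of degree $k$ in $\tan y$ with positive leading coefficient. So the density is proportional to $\Delta(y)\det[(-1)^kw^{(k)}(y_i)]_{k,i}$. Apply the Harish-Chandra--Itzykson--Zuber formula and Andr\'eief's identity, and integrate by parts. For Hermitian $Z$ with eigenvalues $z_i$, this gives
\[
\E e^{\tr VZ}=\prod_i\frac{\phi(z_i)}{\phi(0)},\qquad
\phi(z)=\int e^{zy}w(y)\,dy=\frac{\pi2^{-\gamma}\Gamma(\gamma+1)}{|\Gamma(1+\frac{\gamma+iz}2)|^2}.
\]
With $G=\gamma+1$, Stirling's series gives $(\ln\phi)''(z)=G/(G^2+z^2)+O(G^{-3})$, uniformly for real $z$.

For $j=1,\dots,14$, put
\[
\vartheta_j=\frac{j\pi}{15},\qquad\omega_j=\frac2{15}\sin^2\vartheta_j\,(1+\varsigma\cos\vartheta_j),\qquad G_j=\Lambda m\omega_j ,
\]
where the constant $\Lambda$ ensures $G_j\ge m+1$. Let the $V_j$ be independent matrices as above, with $\gamma=G_j-1$ and with laws tilted by $\exp(-G_j\cot\vartheta_j\tr V_j)$. Set $Y_0=m^{-1}\sum_jG_j\operatorname{Re}V_j/\sin\vartheta_j$, which has bounded norm. For real symmetric $Z$ we have $\ln\E e^{m\tr Y_0Z}=\tr\mathsf f(Z)$, where $\mathsf f(0)=0$, $\mathsf f'(0)=O(m)$, and
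\[
\mathsf f''(z)=\sum_j\frac{G_j}{1-2z\cos\vartheta_j+z^2}+O(1/m)=\Lambda m\sum_{l\ge0}z^l\sum_j\omega_j\frac{\sin(l+1)\vartheta_j}{\sin\vartheta_j}+O(1/m).
\]
By discrete orthogonality, the inner sum is $1$ for $l=0$, is $\varsigma/2$ for $l=1$, and vanishes for $2\le l\le26$. Take $\beta_2=\Lambda/2$ and $\beta_3=\Lambda/12$. Finally take $\beta_1$ large and $Y=Y_0+(\beta_1-\mathsf f'(0)/m)I$.
\end{proof}

\subsection{The hubs}
Recall that $m=\lceil n^{13/14+\eps}\rceil$. We set
\begin{gather*}
\rho=\frac mn\asymp n^{-1/14+\eps},\qquad b=\Big(\frac{\alpha}{24mn}\Big)^{1/3}\asymp n^{-9/14-\eps/3},\\
\tau=b^2n\asymp n^{-2/7-2\eps/3},\qquad Q=mb^2n^2\asymp n^{23/14+\eps/3}.
\end{gather*}
Let $S$ be a set of $m$ vertices, with indicator $s$, and let $\hat s=s/\rho-1$. For $I\subset\{1,\dots,k\}$, let $C_k^I$ be the cycle sum with $D_a=\operatorname{diag}(\hat s)$ for $a\in I$, and with the identity in the other positions. The hub interaction will be
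\begin{equation}\label{Psi}
\Psi_S=mb^4\sum_{|I|\in\{2,3\}}\ell_{4,I}\,C_4^I+mb^6\sum_{|I|\in\{1,2\}}\ell_{6,I}\,C_6^I ,
\end{equation}
with bounded coefficients $\ell_{k,I}$ that do not depend on $S$. Expanding $\hat s$ shows that $\Psi_S$ is of the form \eqref{class}. Let $\nu^S\propto Pe^{\cH_3+\Psi_S}1_\cK$.

\begin{proposition}\label{laplace}
The coefficients in \eqref{Psi} can be chosen so that, uniformly on $\cK$,
\[
e^{\cH_3+\Psi_S}=\text{\rm const}\cdot(1+o(1))\,e^{-\mathcal R(A)}\,\E e^{\langle\eta,X\rangle}
\]
for a random field $\eta=(\eta_e)$ and a function $\mathcal R$ with the following properties.
\begin{itemize}
\item[(i)] For $A\in\cK$, the law of $\eta$ tilted by $e^{\langle\eta,X\rangle}$ satisfies $|\eta|^2\le CQ$ with probability $1-o(1)$.
\item[(ii)] $|\partial\mathcal R|=o(1)$ w.o.p.\ under $\nu^S$.
\end{itemize}
\end{proposition}
\begin{proof}
\emph{Step 1: building blocks.} Put $x=bX$, so that $\|x\|\le R\sqrt\tau$ on $\cK$. Given $(a,\lambda,\varsigma)$, take $Y$ from Lem.~\ref{HS}, indexed by $S$. Let $G$ be an independent standard Gaussian $n\times m$ matrix. Integrating over $G$ gives
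\begin{align*}
B(x)&:=\E\exp\Big(an\tr(Yx_{SS})+\tfrac\lambda2\tr(G^TxG)+\sqrt{2n}\tr(G^Tx_{\cdot S}Y^{1/2})\Big)\\
&=\det(I-\lambda x)^{-m/2}\,\E e^{m\tr YZ},\qquad Z=\rho^{-1}\big(ax+x^2(I-\lambda x)^{-1}\big)_{SS}.
\end{align*}
For bounded $a$ we have $\|Z\|\le Cn^{-1/14}$, so the error in Lem.~\ref{HS} is $o(1)$.

Let $B_1,\dots,B_4$ have parameters $(a_1,1,0)$, $(a_2,2,0)$, $(a_3,0,1)$ and $(0,0,-1)$. Define
\[
\mathcal L=\det(I-x)^{-16m}\det(I+2x)^{-m/2}\prod_{l=1}^4B_l(x)B_l(-x).
\]
The two determinants are Gaussian integrals of the same type, so $\mathcal L$ is a Laplace transform in $X$.

Under the tilted law, given $Y$, the matrix $G$ is Gaussian with covariance at most $2I$ and with mean of operator norm $O(\sqrt{n\tau})$. So $\|G\|\le C\sqrt n$ with probability $1-o(1)$. Then each of the fields $nbY$, $bGG^T$ and $b\sqrt nGY^{1/2}$ has squared Frobenius norm at most $CQ$.

\emph{Step 2: expansion.} Up to $o(1)$, $m^{-1}\ln\mathcal L$ is a convergent series of words in $x$. Their diagonal factors are either the identity or $\operatorname{diag}(s/\rho)$, which we call a \emph{mark}. We go through the degrees.
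\begin{itemize}
\item Degree $1$ vanishes. Degree $2$ is affine by \eqref{square}.
\item Odd degrees come only from the first two determinants. Degree $3$ contributes $4mb^3\tr X^3=\cH_3$ to $\ln\mathcal L$, and degree $5$ cancels.
\item In degree $4$, let $n_j$ be the total coefficient of the words with $j$ marks. Then
\[
n_0=\tfrac{41}4,\quad n_1=10\beta_1,\quad n_2=8\beta_2+4\beta_2(a_1+2a_2),\quad n_3=6\beta_3a_3^2 .
\]
\item In degree $6$, the words with three marks cancel between $B_3$ and $B_4$. The coefficients of the other words are affine in $(a_1,a_2)$, and their sum is $4\beta_2(a_1+8a_2)+\text{const}$.
\item Words of degree $7$ have no marks, and words of higher degree have at most two. Let $\mathcal T$ be their total contribution to $\ln\mathcal L$.
\end{itemize}
On $\cK$, a word of length $k$ in $X$ with all $\|D_a\|\le1$ has gradient at most $C^kn^{k/2}$, and Hessian of norm at most $C^kn^{k/2-1}$. Hence $|\partial\mathcal T|\le Cm\tau^{7/2}+Cm\tau^4\rho^{-2}=o(1)$.

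\emph{Step 3: from words to cycle sums.} A word of length $4$ differs from its cycle sum by terms $X_{ij}^2X_{il}^2$. By \eqref{square}, their total in $\ln\mathcal L$ is an affine function plus a quadratic form $\mathcal Q$ in adjacent edges. The form has operator norm $O(n\lambda_4)=O(n^{-3/7})$.

For a word of length $6$, sort the closed walks by their number $v$ of distinct vertices, and reduce by \eqref{square}.
\begin{itemize}
\item The walks with $v=6$ give the cycle sum.
\item A walk with $v=5$ is either two triangles sharing a vertex, or a four-cycle with a doubled pendant edge. In the second case, the term $\sigma^2$ of \eqref{square} yields a four-cycle sum, in which we let the pendant vertex range freely. This changes the coefficients of degree $4$ by $O(\tau/\rho)$, in terms with at most two marks.
\item Apart from an affine function, all that remains consists of monomials $X^F$ on $v_F$ vertices with $2v-v_F\le5$. Call their total contribution $\mathcal J$.
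\end{itemize}
Each monomial of the last kind arises from $O(n^{v-v_F})$ walks. By orthogonality,
\begin{equation}\label{junk}
\E_{P_u}|\partial\mathcal J|^2\le C\lambda_6^2n^5=Cn^{-4/7}.
\end{equation}

Now substitute $s/\rho=1+\hat s$ in the cycle sums. To obtain \eqref{Psi} we must remove the terms with $I=\emptyset$ for $k=4,6$, and those with $|I|=1$ for $k=4$. These are three linear equations for $(a_1,a_2,a_3^2)$. Up to a perturbation of size $O(\tau/\rho)=o(1)$, they read
\[
n_0+n_1+n_2+n_3=0,\qquad n_1+2n_2+3n_3=0,\qquad a_1+8a_2=\text{const}.
\]
This system is nonsingular and gives $n_3=2n_0+n_1>0$. So for large $n$ there is a bounded real solution $(a_1,a_2,a_3)$. For this choice,
\[
\ln\mathcal L=\cH_3+\Psi_S+\mathcal Q+\text{affine}+\mathcal R+o(1),\qquad\mathcal R=\mathcal J+\mathcal T.
\]

The affine part has coefficients $O(mb^2\rho^{-2})=O(n^{-3/14})$. So it is a deterministic field with squared norm $O(n^{11/7})$. By \eqref{square}, we can write $-\mathcal Q=\frac12\langle X,\Sigma X\rangle+\text{affine}$, where $0\preceq\Sigma\preceq Cn^{-3/7}I$ and the new affine part is smaller still. The exponential of this quadratic form is the Laplace transform of a Gaussian field. After tilting, that field has law $N(\Sigma X,\Sigma)$, so its squared norm is $O(n^{11/7})$ with probability $1-o(1)$. Since $n^{11/7}\le Q$, the representation and (i) follow.

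\emph{Step 4: proof of (ii).} Let $W$ be a word of length $k$ with all $\|D_a\|\le1$. We claim that, for $A,A'\in\cK$,
\[
|\partial W(A)-\partial W(A')|\le Cn^{k/2-1}|A-A'| .
\]
Indeed, by Taylor's formula, $\partial_{ij}W$ is a sum over $r\ge1$ of the $r$-th derivative of $W$ in $X_{ij}$, times a fixed polynomial in $X_{ij}$. For $r=1$ the polynomial is $1$ and the derivative is a sum of off-diagonal entries of products of $k-1$ letters, so the bound is immediate. For $r\ge2$, the derivative is a sum of products of $r$ matrix entries with indices in $\{i,j\}$, containing $k-r$ letters in total. Changing one factor costs at most $Cn^{(k-r)/2}|A-A'|$ in Euclidean norm over $(i,j)$. This proves the claim.

Up to an affine function, $\mathcal J$ is a combination of words and cycle sums. Those of length $6$ have coefficient $O(\lambda_6)$, and those of length $4$ have coefficient $O(n\lambda_6)$. By \eqref{color}, $\partial\mathcal J$ is therefore $Cn^{-11/14}$-Lipschitz on $\cK$.

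By \eqref{junk}, the set of $A'\in\cK$ with $|\partial\mathcal J|\le n^{-1/7}$ has $P_u$-probability at least $1/2$. By McDiarmid's inequality and Lem.~\ref{tilt}(a), w.o.p.\ under $\nu^S$ the graph differs from a member of this set in at most $Cn^{3/2}$ edges. Then $|\partial\mathcal J|\le n^{-1/7}+Cn^{3/4-11/14}=o(1)$.
\end{proof}

\subsection{The hubs cannot be detected}
\begin{proposition}\label{hide}
If $S$ is a uniform set of $m$ vertices, then $\tv(\E_S\nu^S,\nu^0)\to0$, uniformly over admissible $P$.
\end{proposition}
\begin{proof}
Let $S'$ be an independent copy of $S$, and let $\Lambda(\Psi)=\ln\E_P[e^{\cH_3+\Psi};\cK]$. The second moment of the likelihood ratio is $\E e^{F}$, where
\[
F=\Lambda(\Psi_S+\Psi_{S'})-\Lambda(\Psi_S)-\Lambda(\Psi_{S'})+\Lambda(0).
\]
It suffices to show that $\limsup\E e^F\le1$.

\emph{Expansion of $F$.} Integrate Lem.~\ref{tilt}(c) over $t$, with $K$ large. Up to $o(1)$, $F$ is a finite combination of joint cumulants of $\cH_3$, $\Psi_S$ and $\Psi_{S'}$, each involving both $\Psi_S$ and $\Psi_{S'}$. By \eqref{cum}, those of order $r\ge5$ are $\tO(n^{2+(r-5)/4-3r/7})=o(1)$.

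For $r\le4$, single out one cycle from $\Psi_S$ and one from $\Psi_{S'}$. Put $y=|S\cap S'|/(m\rho)$, so that $0\le y\le1/\rho$. We have
\[
\sum_i|\hat s_i|\le2n,\qquad\sum_i|\hat s_i\hat s'_i|\le(3+y)n .
\]
So summing the weights of these two cycles over the placements of a pattern gives at most $Cn^V(1+y)^3$. In \eqref{cum} each of the two cycles then contributes $mb^kn^{k/2-1}=\rho\tau^{k/2}\le Cn^{-9/14}$. Every other cycle contributes at most $Cn^{-3/7}$.

Apart from the factor $(1+y)^3$, the sum of the absolute values of the terms is therefore $\tO(n^{-1/7})$ for $r=4$ and $\tO(n^{2/7})$ for $r=3$. For $r=2$, pairs of different cycles give $\tO(n^{-2/7})$, and equal six-cycles give $\tO(n^{1/7})$. Equal four-cycles give $O(M)$, where
\[
M=m^2\tau^4\asymp n^{5/7-2\eps/3}=o(m\rho^3).
\]
This last inequality is what dictates the choice of $m$. For a four-cycle $\Gamma$ we have $\Var_PX^\Gamma=\sigma^8+\tO(n^{-1/2})$. Let $F_0$ be the contribution of equal four-cycles with this variance replaced by $\sigma^8$. Then
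\[
F=F_0+F_1+o(1),\qquad|F_0|\le CM(1+y)^3,\qquad|F_1|\le n^{0.3}(1+y)^3 .
\]

\emph{Large overlaps.} The hypergeometric tail bound gives
\[
\mathbb P(|y-1|\ge t)\le2e^{-cm\rho\min(t,t^2)} .
\]
On $\{y>2\}$ we have $|F|\le CM\rho^{-2}y=o(m\rho)\,y$. Hence $\E[e^F;y>2]\to0$.

\emph{The term $F_0$.} It is a bounded combination of sums $m^2b^8\sum\prod_{a=1}^4g_a(i_a)$ over distinct vertices, with each $g_a\in\{1,\hat s,\hat s',\hat s\hat s'\}$. On $\{y\le2\}$, dropping distinctness costs $O(M/(n\rho^2))=o(1)$. Now $\sum_i\hat s_i=\sum_i\hat s_i'=0$ and $\sum_i\hat s_i\hat s_i'=n(y-1)$. Since $|I|\ge2$ in the four-cycle part of \eqref{Psi}, we get $|F_0|\le CM(y-1)^2+o(1)$. As $M=o(m\rho)$, it follows that $\limsup\E[e^{2F_0};y\le2]\le1$.

\emph{The term $F_1$.} Each of its terms of order $2$ or $3$ is linear in $\Psi_S$ or in $\Psi_{S'}$. A product of one, two or three distinct $\hat s_i$ has mean $O(1/m)$. The terms of order $4$ are $o(1)$ in $L^1$. So $\E F_1=o(1)$.

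View $F_1$ as a polynomial in $(s,s')$, for sets of size at most $m$ with $y\le2$. Adding or deleting a vertex changes only the terms that contain it. In the bound above, a sum of weights of order $n$ is then replaced by one weight of size at most $\rho^{-2}$. So $F_1$ changes by at most $L=Cn^{0.3}/(m\rho)$.

Two pairs $(S,S')$ with $y\le2$ can be joined by first deleting and then adding vertices, and $y\le2$ holds along the way. Hence $F_1$ agrees on $\{y\le2\}$ with a function $\widetilde F_1$ of all pairs that is bounded by $Cn^{0.3}$ and is $L$-Lipschitz in the Hamming distance. We have $\E\widetilde F_1=o(1)$ and $mL^2=o(1)$. McDiarmid's inequality for random subsets gives $\E e^{2\widetilde F_1}\to1$. The proof is concluded by Cauchy--Schwarz.
\end{proof}

\subsection{Conclusion}
The next lemma removes the factor $e^{-\mathcal R}$ and the cutoff.

\begin{lemma}\label{loc}
Let $\psi\ge0$, and let $\pi$ be a $\sigma$-finite measure such that $\psi(A)^2P_q(A)\,\pi(dq)$ is a probability law for $(q,A)$. Set $\pi'(dq)=\E_{P_q}[\psi^2]\,\pi(dq)$. Then this law is within total variation distance $C\sqrt{\mathcal D}$ of $P_q(A)\,\pi'(dq)$, where
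\[
\mathcal D=\E\sum_e\big(1-\psi(A^e)/\psi(A)\big)_+^2
\]
and the expectation is taken under the first law.
\end{lemma}
\begin{proof}
Under $P_q$, comparing with an independent copy gives $\E|\psi^2-\E\psi^2|\le(8\,\E\psi^2\Var\psi)^{1/2}$. Integrate against $\pi$, and use Cauchy--Schwarz and (S1).
\end{proof}

\begin{proof}[Proof of Thm.~\ref{up}]
By Cor.~\ref{reduce} and Prop.~\ref{hide}, $\Pn$ is within $o(1)$ of a mixture of the measures $\nu^S$. The measure $Pe^{\langle\eta,X\rangle}$ is a multiple of a product measure $P_q$. So by Prop.~\ref{laplace}, up to a factor $1+o(1)$, each $\nu^S$ is the marginal of a law as in Lem.~\ref{loc}, with $\psi^2=e^{-\mathcal R}1_\cK$.

By Prop.~\ref{laplace}(ii) and Lem.~\ref{tilt}(a), $\mathcal D=o(1)$. By Prop.~\ref{laplace}(i), with probability $1-o(1)$ the log-odds of $q$ are within squared distance $CQ$ of those of $uJ$. Discarding the other components, we obtain a mixture $\nu=\int P_q\,\pi'(dq)$ with $\tv(\Pn,\nu)\to0$. Each of its components has this property for some maximizer $u$, and in particular $|q-uJ|^2\le CQ$.

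It remains to reduce the number of components. Under $P_q$, the variable $\ln(P_q/P_u)$ has mean and variance $O(Q)$. Also $\nu(\nu<e^{-n}P_u)\le e^{-n}$ for each maximizer $u$. Hence, for some $T=O(Q)$, the event $\mathcal E=\{P_q(A)\le e^T\nu(A)\}$ has joint probability $1-o(1)$.

Sample $q_1,\dots,q_N$ independently from $\pi'$, with $N=\lceil e^{T+n}\rceil$. For each $A$, the empirical mean of $P_q(A)1_{\mathcal E}$ has variance at most $e^T\nu(A)^2/N$. So the expected $\ell^1$ distance between $N^{-1}\sum_jP_{q_j}$ and $\nu$ is at most $e^{-n/2}+o(1)$. Some sample attains this bound, and $\ln N=O(n^{23/14+\eps/3})$.
\end{proof}

\section{Proofs: lower bound}\label{lower}
Fix a small $\eps>0$ and put $m_0=n^{13/14-\eps}$. Let $c_i(X)$ be the sum of $X_{i_1i_2}X_{i_2i_3}X_{i_3i_4}X_{i_4i_1}$ over distinct $i_1,\dots,i_4$ with $i_1=i$. For a vertex set $H$, let $N_j(X)$ be the sum of the same products over the tuples with exactly $j$ vertices in $H$. Then $\sum_ic_i=\sum_jN_j$ and $4\sum_{i\in H}c_i=\sum_jjN_j$. Therefore
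\begin{equation}\label{key}
2N_0+N_1=2\sum_ic_i-4\sum_{i\in H}c_i+N_3+2N_4 .
\end{equation}

\subsection{Statistics of the model}
Let $\mathcal B_u$ be the subset of $\cK$ on which the following hold for all $H$ with $|H|\le m_0$:
\begin{gather}
\tr(X_{H^cH^c})^3\ge\tfrac12\alpha\sigma^6n^2,\label{t1}\\
\Big|\sum_ic_i\Big|\le n^{2.1},\qquad\sum_ic_i^2\le2\sigma^8n^4+n^{3.6},\label{t2}\\
|N_3|+|N_4|\le n^{33/14}.\label{t3}
\end{gather}

\begin{lemma}\label{tests}
$\Pn(\bigcup_u\mathcal B_u)\to1$.
\end{lemma}
\begin{proof}
By Cor.~\ref{reduce} we may work under $\nu^0$. By Lem.~\ref{apriori} we may intersect with the event $\max_{i\ne j}|(X^2)_{ij}|\le\sqrt n\ln n$.

\emph{Moments.} By Lem.~\ref{tilt}(c), a joint cumulant of at most four cycles under $\nu^0$ is, up to a negligible error, a sum of $P$-cumulants with $j\ge0$ additional copies of $\cH_3$. We apply \eqref{cum}. The terms with $j\ge1$ gain at least $n^{-1/2}$. For a single cycle, the terms with $j\ge2$ gain at least $n^{-1}$, and the term $j=0$ is bounded using $\max|\theta_e|=\tO(n^{-1/2})$. The leading terms come from pairs of equal cycles. Writing $\kappa^0$ for cumulants under $\nu^0$, we get
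\begin{gather*}
\E\tr X^3=\alpha\sigma^6n^2+\tO(n^{3/2}),\qquad\Var\tr X^3=\tO(n^3),\\
\E c_i=\tO(n),\qquad\Var c_i=2\sigma^8n^3+\tO(n^{5/2}),\qquad\sum_j|\kappa^0(c_i,c_j)|=\tO(n^3),\\
\sum_{i,j}|\kappa^0(c_i,c_j,c_j)|=\tO(n^5),\qquad\sum_{i,j}|\kappa^0(c_i,c_i,c_j,c_j)|=\tO(n^6).
\end{gather*}
So $\sum_ic_i$ has second moment $\tO(n^4)$. Also $\sum_ic_i^2$ has mean $2\sigma^8n^4+\tO(n^{7/2})$ and variance $\tO(n^7)$. Chebyshev's inequality gives \eqref{t2}, and shows that $\tr X^3=(\alpha\sigma^6+o(1))n^2$ in probability.

\emph{Triangles meeting $H$.} The difference $\tr X^3-\tr(X_{H^cH^c})^3$ is a sum of three cycle sums, each with a diagonal factor supported on $H$. Apply Lem.~\ref{dec}(a) under $P_u$ with $\Lambda=Cn\sqrt{m_0}$, and then Lem.~\ref{tilt}(a). The difference is at most $Cn^{3/2}\sqrt{m_0}=o(n^2)$, except with probability $e^{-n}$. A union bound over $H$ gives \eqref{t1}.

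\emph{Four-cycles.} Fix $H$. Put $K=X_{HH}$, and let $W$ be the off-diagonal part of $X_{HH^c}X_{H^cH}$. Condition on the edges not inside $H$. On the events we have retained,
\[
|W|\le m_0\sqrt n\ln n+|K^2|\le Cm_0\sqrt n\ln n .
\]
By Lem.~\ref{tilt}(a) we may also assume that $X$, with its block $K$ set to zero, has norm at most $R\sqrt n/2$. We condition on values of the outer edges that satisfy these two bounds.

Relative to $P_u$, the block $K$ has conditional density proportional to
\[
\exp\Big(\langle w,K\rangle+\frac\alpha{6n}\tr K^3\Big)1_\cK ,
\]
where $w$ comes from $\theta$ and from $\alpha W/n$, and $|w|^2\le Cm_0$. Also $|K^2|\le Rm_0\sqrt n$ on $\cK$. As in the proof of Lem.~\ref{tilt}(a), conditional probabilities are therefore at most $e^{Cm_0}P_u(\cdot)^{1/2}$.

Under $P_u$ we have $\|K\|\le\sqrt{m_0}\ln n$, except with probability $\exp(-cm_0\ln^2n)$. Now $N_3=4\sum K_{ij}K_{jl}W_{li}$, summed over distinct $i,j,l\in H$, and $N_4$ is a cycle sum in $K$. For both, Lem.~\ref{dec}(a) applies with $\Lambda=Cm_0^{3/2}\sqrt n\ln^2n$. Hence
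\[
|N_3|+|N_4|\le Cm_0^2\sqrt n\ln^3n=o(n^{33/14}),
\]
except with probability $C\exp(-cm_0\ln^2n)$. This survives the factor $e^{Cm_0}$ and the union bound over $H$, and proves \eqref{t3}.
\end{proof}

\subsection{Product measures close to the constant}
\begin{lemma}\label{prod}
$P_q(\mathcal B_u)\to0$, uniformly over all $q$ with $|q-uJ|^2\le n^{23/14-\eps}$.
\end{lemma}
\begin{proof}
Suppose that $P_q(\mathcal B_u)$ is bounded below along a sequence. Put $\theta=q-uJ$. By (S3), $\|\theta\|\le C\sqrt n$, and so $\|X\|\le C\sqrt n$ w.o.p. Let
\[
r_i=\sum_j\theta_{ij}^2,\qquad H=\{i:r_i>n^{5/7}\},\qquad L=H^c .
\]
Then $|H|\le m_0$ and $\sum_{i\in L}r_i^2\le n^{33/14}$.

A cycle sum of length $k$ is multilinear, so its mean under $P_q$ is its value at $\theta$. By (S1) and \eqref{grad}, its variance is $O(n^k)$. For our fixed set $H$, the bounds defining $\mathcal B_u$ therefore pass to $\theta$:
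\begin{equation}\label{theta}
\tr\theta_{LL}^3\ge cn^2,\qquad\Big|\sum_ic_i(\theta)\Big|\le Cn^{2.1},\qquad|N_3(\theta)|+|N_4(\theta)|\le Cn^{33/14}.
\end{equation}

We next bound the norm of the vector $c(\theta)=(c_i(\theta))_i$. Write $|c(X)|$ as the supremum of $\langle w,c(X)\rangle$ over unit vectors $w$. Then (S1) and \eqref{grad} give $\Var|c(X)|\le Cn^3$. With \eqref{t2}, this yields
\[
\E|c(X)|^2\le2\sigma^8n^4+Cn^{3.6}.
\]
Let $\Sigma$ be the matrix of edge variances, $\Sigma_{ij}=\sigma^2+(1-2u)\theta_{ij}-\theta_{ij}^2$ for $i\ne j$. Keep only the terms of degree four in the orthogonal expansion of each $c_i(X)$. This gives
\[
\sum_i\Var c_i(X)\ge2\tr\Sigma^4-Cn^3\ge2(\one^T\Sigma\one/n)^4-Cn^3\ge2\sigma^8n^4-Cn^{7/2}-Cn^2|\theta|^2 .
\]
Subtracting, $|c(\theta)|^2\le Cn^{51/14}$. By Cauchy--Schwarz, $|\sum_{i\in H}c_i(\theta)|\le Cn^{32/14}$. Now \eqref{key} and \eqref{theta} give
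\begin{equation}\label{contra}
2N_0(\theta)+N_1(\theta)\le Cn^{33/14}.
\end{equation}

On the other hand,
\begin{align*}
N_0(\theta)&\ge\tr\theta_{LL}^4-2\sum_{i\in L}r_i^2\ge\frac{(\tr\theta_{LL}^3)^2}{|\theta|^2}-2n^{33/14}\ge cn^{33/14+\eps},\\
N_1(\theta)&=4\sum_{j\in H,\,l\in L}\Big[\Big(\sum_{i\in L}\theta_{ji}\theta_{il}\Big)^2-\sum_{i\in L}\theta_{ji}^2\theta_{il}^2\Big]\ge-4\sum_{i\in L}r_i^2\ge-4n^{33/14}.
\end{align*}
This contradicts \eqref{contra}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{low}]
Let $\nu_n$ have $N\le\exp(n^{23/14-2\eps})$ components; we may assume that $\eps$ is small. By \eqref{expand} and Jensen's inequality, $\Pn\le e^{Cn^{3/2}}P_u$ on $\mathcal B_u$. Also $\sum_A\sqrt{P_q(A)P_u(A)}\le\exp(-c|q-uJ|^2)$. So a component not covered by Lem.~\ref{prod} satisfies
\[
\sum_{A\in\mathcal B_u}\min\{P_q(A),\Pn(A)\}\le\exp\big(Cn^{3/2}-cn^{23/14-\eps}\big).
\]
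The remaining components together give $\mathcal B_u$ mass $o(1)$. Summing over the maximizers and using Lem.~\ref{tests}, we find
\[
1-\tv(\Pn,\nu_n)=\sum_A\min\{\nu_n(A),\Pn(A)\}\le o(1)+2N\exp\big(Cn^{3/2}-cn^{23/14-\eps}\big)\longrightarrow0 .\qedhere
\]
\end{proof}

\section{Open problems}\label{open}
Our proof does not cover the critical point. There the edge density is displaced by order $n^{-1/3}$ \cite{LSSX}, so the first bound of Lem.~\ref{apriori} fails. It does not cover $\alpha<0$ either, since the degree term in \eqref{expand} is then not a Laplace transform. It would also be interesting to determine the factor $n^{o(1)}$ in Thm.~\ref{main}, and to find the exponent for the clique Hamiltonians considered in \cite{MP}.

\end{document}
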